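# Adversarially trained linear classifiers can learn Gaussian labels backwards

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the perturbation budget in adversarial training is large enough, the examples shown to the learner look mislabeled. Hayes (2020) observed that a linear classifier on isotropic Gaussian data still tends to learn the true labels. We ask whether it can ever learn the false ones. For the averaged iterate, the answer is no under full-batch training in any norm, and no under stochastic $\ell_\infty$ training. Under stochastic $\ell_2$ training, the answer is yes. We compute the averaged weights in high dimension for a general covariance, and find an explicit budget beyond which the clean accuracy is below one half. If the class mean is an eigenvector of the covariance, the limiting classifier switches from exactly the Bayes rule to exactly its negation. The isotropic model hides this effect.

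## 1 Introduction & background

Given a loss $\ell$, a norm $\|\cdot\|$ and a budget $\epsilon$, adversarial training (Madry et al., 2018) minimizes $\mathbb E\max_{\|\delta\|\le\epsilon}\ell(f_\theta(x+\delta),y)$. We study it in the Gaussian model of Schmidt et al. (2018), with a general covariance.

**Data model.** The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,\Sigma)$ in $\mathbb R^d$, with $\mu\neq0$ and $\Sigma\succ0$. Thus $z=yx$ has law $\mathcal N(\mu,\Sigma)$.

**Hypothesis model.** We predict the sign of $f_\theta(x)=\langle\theta,x\rangle$. Until Section 5, the loss is the linear loss $-yf_\theta(x)$.

The adversarial objective is then $\epsilon\|\theta\|_*-\langle\theta,\mu\rangle$, where $\|\cdot\|_*$ is the dual norm. If $\epsilon>\|\mu\|$, the perturbed examples have negative mean margin against every $\theta\ne0$. The unique minimizer is then $0$, which defines no classifier, so what is learned depends entirely on how the optimizer moves around the origin.

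Hayes (2020) studied this regime for the $\ell_\infty$ norm, isotropic data and a positive mean vector. Replacing each sample by its mean, he showed that each weight oscillates around zero with a preference for the correct sign, however large the budget. He read this as learning from seemingly mislabeled data. We ask the converse question: *can the adversary's labels ever win?*

Since the iterates $\theta^k$ oscillate, we consider the usual output of a subgradient method, the average $\bar\theta^n=\frac1n\sum_{k=1}^n\theta^k$ (Polyak and Juditsky, 1992). Write $|\cdot|$ for the Euclidean norm. Against an $\ell_2$ adversary, stochastic gradient descent (SGD) with learning rate $\eta$ and fresh samples $z^k$ is

$$\theta^{k+1}=\theta^k+\eta\left(z^k-\epsilon\,\theta^k/|\theta^k|\right),\qquad 0/|0|:=0.\tag{1}$$

**Contributions.** Put

$$S=\operatorname{tr}\Sigma,\qquad \tau^2=\frac{\operatorname{tr}\Sigma^2}{S},\qquad\sigma^2=\frac{\mu^T\Sigma\mu}{|\mu|^2},\qquad\Gamma=\tau^2-\sigma^2-2|\mu|^2.$$

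We determine $\bar\theta^n/\eta$ for (1) up to an error $O(S^{-1/2})$, uniformly over all budgets of order $S$ or larger, after polynomially many steps. If $\Gamma>0$, the clean accuracy falls below one half when $\epsilon$ passes

$$\epsilon_c=S\sqrt{2/\Gamma},$$

and it stays there for all larger budgets. The limiting result extends to the cross-entropy and hinge losses at small learning rates. We also show that the reversal disappears if the gradient noise is removed or the $\ell_\infty$ norm is used.

## 2 Further background

Most exact analyses of adversarial training on Gaussian data, such as Javanmard and Soltanolkotabi (2020), describe the minimizer of the objective, which is zero here. The closest work on dynamics is Sabelli (2026). It gives deterministic equations for $\ell_2$ adversarial SGD on Gaussian mixtures with general covariance, over $O(d)$ steps and away from the origin. Feng and Paudice (2026) treat arbitrary constant step sizes on robustly separable data. Neither covers long runs around a zero minimizer.

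The stationary bias of constant-step SGD was studied by Dieuleveut et al. (2020) for smooth objectives, and by Zhang et al. (2024) for nonsmooth contractive updates. The update (1) is neither smooth nor contractive. To our knowledge, a bias that reverses the learned classifier has not been reported.

We use several existing ideas. The full-batch recursion is the herding recursion of Welling (2009). Under $\ell_\infty$ training, each weight is an oscillating random walk, whose stationary law was found by Borovkov (1981); see also Vysotsky (2024). Proposition 3 is a special case of that theory, included for comparison. Separating a period-two oscillation from a slow motion is standard in work on the edge of stability (Arora et al., 2022; Regis and Chewi, 2026). Anisotropic noise is known to produce stationary currents, both in the Brownian gyrator (Filliger and Reimann, 2007) and in SGD (Chaudhari and Soatto, 2018). Our proof uses perturbed test functions in the sense of Kushner (1984).

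## 3 A linear classifier does not learn backwards under full-batch or $\ell_\infty$ training

The clean accuracy of $\theta\ne0$ is $\Phi\big(\langle\theta,\mu\rangle/\sqrt{\theta^T\Sigma\theta}\big)$, where $\Phi$ is the standard normal distribution function. It is below one half exactly when $\langle\theta,\mu\rangle<0$. The Bayes rule is given by $\theta=\Sigma^{-1}\mu$. We first check that the average has a limit.

**Proposition 1.** *Let $\epsilon>|\mu|$ in (1). The chain $\theta^k/\eta$ has a unique stationary law, whose mean $m$ does not depend on $\eta$. We have $\bar\theta^n/\eta\to m$ almost surely, and in $L^2$ uniformly for $\theta^0$ in bounded sets. If $\mu$ is an eigenvector of $\Sigma$, then $m$ is a multiple of $\mu$.*

*Proof.* By scaling, take $\eta=1$. The transition density is bounded below on products of bounded sets. Hence the chain is irreducible and aperiodic, and bounded sets are small. Writing $\theta'$ for the next iterate, dominated convergence gives

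$$\limsup_{|\theta|\to\infty}\mathbb E\,e^{\lambda(|\theta'|-|\theta|)}\le e^{\lambda(|\mu|-\epsilon)+\lambda^2\|\Sigma\|_{\rm op}/2}<1$$

for all small $\lambda>0$. Under this drift condition, Theorems 16.0.1 and 17.0.1 of Meyn and Tweedie (2009) give a unique stationary law $\pi$ and the strong law of large numbers. They also give $|\mathbb Ef(\theta^k)-\pi f|\le Cr^ke^{\lambda|\theta^0|}$, with $r<1$, whenever $|f(\theta)|\le e^{\lambda|\theta|}$. Using this with $\lambda$ and $2\lambda$ gives $|\mathbb E\langle\theta^j-m,\theta^{j+k}-m\rangle|\le Cr^ke^{2\lambda|\theta^0|}$, and the $L^2$ claim follows.

If $\mu$ is an eigenvector, the orthogonal map that fixes $\mu$ and negates $\mu^\perp$ preserves the transition kernel. It therefore fixes $m$. ∎

The recursion with samples replaced by their mean never has a limit below chance, whatever the norm.

**Proposition 2.** *Let $\|\cdot\|$ be any norm and let $\epsilon>\|\mu\|$. Let $\theta^{k+1}=\theta^k+\eta(\mu-\delta^k)$, where $\delta^k$ maximizes $\langle\delta,\theta^k\rangle$ over $\|\delta\|\le\epsilon$. Then $\liminf_n\langle\bar\theta^n,\mu\rangle\ge0$.*

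*Proof.* Take $\eta=1$. The iterates are bounded, since $|\theta^{k+1}|^2\le|\theta^k|^2-2(\epsilon-\|\mu\|)\|\theta^k\|_*+C$. Let $F(\theta)=\epsilon\|\theta\|_*-|\theta|^2$ and $s=\theta^k+\theta^{k+1}$. We have $\epsilon\|\theta^k\|_*=\langle\delta^k,\theta^k\rangle$ and $\epsilon\|\theta^{k+1}\|_*\ge-\langle\delta^k,\theta^{k+1}\rangle$. Hence

$$F(\theta^{k+1})-F(\theta^k)\ge-\langle\delta^k,s\rangle-\langle\mu-\delta^k,s\rangle=-\langle\mu,s\rangle.$$

Sum over $k$ and divide by $n$. ∎

With the $\ell_\infty$ norm, restoring the noise does not change this conclusion.

**Proposition 3.** *Let $\epsilon>\|\mu\|_\infty$ and $\theta^{k+1}=\theta^k+\eta(z^k-\epsilon\operatorname{sign}\theta^k)$. For every $\Sigma$, almost surely $\lim_n\langle\bar\theta^n,\mu\rangle\ge\eta|\mu|^2$.*

*Proof.* Each coordinate follows (1) in dimension one, so take $d=\eta=1$ and, by symmetry, $\mu\ge0$. Let $M_+,M_-,U,z$ be independent, with $U$ uniform on $[-\epsilon,\epsilon]$ and $M_\pm$ distributed as $\sup_{n\ge0}\sum_{k=1}^n(\pm z^k-\epsilon)$. Put $Y=M_+-M_-$, and let $F$ and $\tilde F$ be the distribution functions of $Y$ and $Y+z$.

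Lindley's identity $M_\pm\overset{d}{=}(M_\pm\pm z-\epsilon)_+$ gives $\tilde F(s+\epsilon)=F(s)$ for $s>0$, and $\tilde F(s-\epsilon)=F(s)$ for $s<0$. So in the density of $Y+z+U$,

$$\frac{F(s)-\tilde F(s-\epsilon)}{2\epsilon}+\frac{\tilde F(s+\epsilon)-F(s)}{2\epsilon},$$

the first term is supported on $s\ge0$ and the second on $s\le0$. Moving the first left by $\epsilon$ and the second right by $\epsilon$ gives $(F(s+\epsilon)-F(s-\epsilon))/(2\epsilon)$, the density of $Y+U$. Thus the law of $Y+z+U$ is stationary. Its mean is at least $\mu$, because $M_+$ stochastically dominates $M_-$. ∎

## 4 A linear classifier can learn the negated Bayes rule under $\ell_2$ training

We begin with an instance of what we will prove.

**Example 1.** Let $\mu=e_1/2$ and $\Sigma=\operatorname{diag}(1/100,1,\dots,1)$, with $d$ large. Then $\epsilon_c\approx2.02\,d$. At $\epsilon=d$, the averaged classifier converges to the Bayes rule, with accuracy $\Phi(5)$. For every $\epsilon\ge3d$, it converges to the negated Bayes rule, with accuracy $\Phi(-5)<3\cdot10^{-7}$. Both statements hold for every learning rate.

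Informally, the iterate jumps between two nearly opposite points of norm about $\eta\epsilon/2$. Its radius and its component along $\mu$ fluctuate, driven by noise of variances $\tau^2$ and $\sigma^2$ respectively. The signal slowly rotates one fluctuation into the other. When $\tau>\sigma$, this makes the iterate longer when it points against $\mu$, which can outweigh its slight preference for pointing along $\mu$. The precise statement is as follows. The assumption $\Sigma\preceq I$ only fixes the units.

**Theorem 1.** *For every $K\ge1$ there are constants $C,S_0$ with the following property. Suppose that $\Sigma\preceq I$, $S\ge S_0$, $1/K\le|\mu|\le K$ and $\epsilon\ge S/K$. Put $g=S/\epsilon$ and*

$$m^*=\frac\mu2+\Big((4g^2+|\mu|^2)I+3\mu\mu^T\Big)^{-1}(\Sigma-\tau^2I)\mu.$$

*If $|\theta^0|\le2\eta\epsilon$ and $n\ge\epsilon^7$, the iteration (1) satisfies $\mathbb E|\bar\theta^n/\eta-m^*|\le CS^{-1/2}$. In particular, $|m-m^*|\le CS^{-1/2}$.*

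**Corollary 1.** *Under these assumptions, there is $C'=C'(K)$ such that the limiting accuracy is above one half if $2g^2>\Gamma+C'S^{-1/2}$, and below one half if $2g^2<\Gamma-C'S^{-1/2}$. If $\mu$ is an eigenvector of $\Sigma$, the limiting classifier is exactly the Bayes rule in the first case, and exactly its negation in the second.*

*Proof.* We have $\langle m^*,\mu\rangle=\dfrac{|\mu|^2(2g^2-\Gamma)}{4(g^2+|\mu|^2)}$. Apply Theorem 1 and Proposition 1. ∎

For isotropic data, $\Gamma=-2|\mu|^2$, so the Bayes rule is learned throughout this range of budgets. That case is exceptional. If the direction of $\mu$ is uniformly random, then $\sigma^2$ concentrates at $S/d$. The difference $\tau^2-S/d$ is the variance of the eigenvalues of $\Sigma$ divided by their mean. So in high dimension, any spectrum whose variance stays bounded away from zero reverses a sufficiently weak signal.

The rest of this section proves Theorem 1.

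### 4.1 One step is close to a reflection

Below, $C$ denotes constants depending only on $K$, and $S$ is sufficiently large. Put $h=2/\epsilon$, so that $hS=2g\le2K$, and put $w^k=h\theta^k/\eta$. For $k\ge1$, this vector is almost surely nonzero. We write $w,w'$ for consecutive iterates, mark functions of $w'$ with a prime, and write $\mathbb E_w$ for expectation given $w$.

Fix a unit vector $v$. All estimates will be uniform in $v$. Let $P$ be the orthogonal projection onto $\operatorname{span}(\mu,v,\Sigma v)$. For a vector $x$, write $x_v=\langle x,v\rangle$ and $x_\mu=\langle x,\mu\rangle$. Define the following functions of $w$:

$$u=w/|w|,\qquad c=Pu,\qquad a=|w|-1,\qquad t=1-a,$$

$$\rho=\sqrt{t^2+h^2S},\qquad\beta=t/\rho,\qquad\gamma=\rho-t,\qquad q=\sqrt{a^2+|c|^2+1/S}.$$

With $t_-=\max(-t,0)$, they satisfy

$$h\le Cq^2,\qquad \frac h\rho\le S^{-1/2},\qquad\frac{h^2S}{2\rho}\le\gamma\le\frac{h^2S}\rho+2t_-.\tag{2}$$

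Set $\zeta=\langle u,z\rangle$, $R=|w'|$, $A=a+a'$, $B=u+u'$ and $D=R|B|^2$. The update gives the exact identities

$$Ru'=-tu+hz,\qquad A=R-t=D/2-h\zeta,\qquad RB=hz+Au.\tag{3}$$

For a function $Y$ of $w$, we write $X=O(Y)$ if $\mathbb E_w|X|^p\le C_pY^p$ for each fixed $p$, once $S$ is large in terms of $K$ and $p$. Such bounds multiply by Hölder's inequality, and only finitely many $p$ are needed. Gaussian moment bounds give $\zeta=O(1)$, $Pz=O(1)$ and $|z|^2-S=O(\sqrt S)$. Also $\mathbb E|z|^2=S+|\mu|^2$.

**Proposition 4.** *For every $w\ne0$, we have $R=\rho+O(h)$, $1/R=O(1/\rho)$ and $c'=-\beta c+O(h/\rho)$. Moreover,*

$$R=\rho-h\beta\zeta+\frac{h^2(|z|^2-S)}{2\rho}+O(h^2/\rho),\tag{4}$$

$$R|c'|^2=\beta^2|c|^2(2\rho-R)-2h\beta\langle c,z\rangle+O(h^2/\rho).\tag{5}$$

*Proof.* We have $R^2-\rho^2=-2ht\zeta+h^2(|z|^2-S)=O(h\rho)$, so $R-\rho=O(h)$. Equation (4) follows from $2\rho(R-\rho)=R^2-\rho^2-(R-\rho)^2$.

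For any fixed vector $x$ and any $s>0$, since $\Sigma\preceq I$,

$$\mathbb Ee^{-s|x+z|^2}\le\det(I+2s\Sigma)^{-1/2}\le(1+2s)^{-S/2}.$$

Integrating against $s^{p-1}ds$ shows that $h/R=O(1)$. Therefore $\rho/R=1+(\rho-R)/R=O(1)$.

Finally, $e=c'+\beta c$ satisfies $Re=hPz+\beta(R-\rho)c=O(h)$. This gives $e=O(h/\rho)$, and expanding $R|e-\beta c|^2$ gives (5). ∎

### 4.2 The iterates concentrate, however large the budget

Since $t<2$, equation (3) gives

$$t'_-\le(|t|+h|z|-2)_+\le h|z|+(t_--2)_+.\tag{6}$$

Thus $Z=\exp(t_-/(h\sqrt S))$ satisfies $\mathbb E_wZ'\le C(1+e^{-\epsilon/\sqrt S}Z)\le C+Z/2$. Initially $t_-\le2$, so $\mathbb EZ\le C$ at every time $k\ge1$.

It follows that $|w^k|$ has bounded moments of every order. Also, the events $\{t\le-1/4\}$ and $\{h|z|\ge1/2\}$ have probability at most $Ce^{-\sqrt\epsilon/C}$. We call these events *negligible*. They contribute $O(h^4)$ to the mean of any quantity bounded by a fixed polynomial in $|w|$, $|w'|$ and $1/h$.

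Let $N=\lceil\epsilon^4\rceil$. Let $\bar{\mathbb E}$ denote expectation with $(w,w')=(w^k,w^{k+1})$ and $k$ uniform on $\{1,\dots,N\}$. Telescoping gives

$$\bar{\mathbb E}[f(w')-f(w)]=O(h^4)\qquad\text{whenever }|f(w)|\le C(1+|w|)^6.\tag{7}$$

All later errors will be controlled by

$$\mathcal E=q^3+h^{-2}|a|\gamma\,\mathbf 1\{|a|>1/2\}.$$

**Proposition 5.** $\bar{\mathbb E}\,\mathcal E\le CS^{-3/2}$.

*Proof.* The signal acts at order $h$, while the restoring effect of the noise has order $h^2S$, which can be far smaller. We therefore choose a Lyapunov function on which the signal has almost no effect. Let

$$Q=a^2+(1-a^2)|c|^2,\qquad\kappa(c)=\langle c,\mu\rangle(1-|c|^2),\qquad V=Q+\frac1S-h\kappa(c)-hga.$$

In Steps 1 and 2, the conditional estimates are for $t>-1/4$. There $\rho\le3$. Also $V\asymp q^2$, because $\max(|c|^2,\min(a^2,1))\le Q\le a^2+|c|^2$, and the last two terms of $V$ have size at most $Chq\le CS^{-1/2}q^2$.

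*Step 1: the drift of $V$.* We have $Q'=(R-1)^2+2R|c'|^2-|Rc'|^2$. By (3)–(5), up to errors $O(h^2/\rho)$,

$$\begin{aligned}
\mathbb E_w(R-1)^2&=(\rho-1)^2-2htu_\mu+2h\beta u_\mu,\\
\mathbb E_w[R|c'|^2]&=\beta t|c|^2+h\beta u_\mu(\beta^2|c|^2-2),\\
\mathbb E_w|Rc'|^2&=t^2|c|^2-2htu_\mu.
\end{aligned}$$

With $G=\gamma(1+\beta|c|^2)$, this gives

$$\mathbb E_wQ'-Q=h^2S-2G-2h\kappa(\beta c)+O(h^2/\rho).$$

Next, $\kappa(c')=-\kappa(\beta c)+O(h/\rho)$ and $a'-a=\gamma-2a+O(h)$. Dropping the negative term $-hg\gamma$, we obtain

$$\mathbb E_wV'-V\le h^2S(1+a)-2G+h\big(\kappa(c)-\kappa(\beta c)\big)+Ch^2/\rho.\tag{8}$$

Now use the identities $1-\beta^2=h^2S/\rho^2$ and

$$\begin{aligned}
G/\rho&=(1-\beta)(1-|c|^2)+(1-\beta^2)|c|^2,\\
\kappa(c)-\kappa(\beta c)&=u_\mu\big[(1-\beta)(1-|c|^2)-\beta(1-\beta^2)|c|^2\big].
\end{aligned}$$

They show that $G\ge h^2S/(2\rho)$ and $|\kappa(c)-\kappa(\beta c)|\le KG/\rho$.

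If $t\ge1/4$, then $\beta\ge1/2$ and $\gamma\asymp h^2S\le Ch$. Since $h^2S=\gamma(2t+\gamma)$, the right side of (8) is at most $-2\gamma(a^2+\beta|c|^2)+Ch^2$.

If $|t|<1/4$, then $\rho\le1/3$ and $1+a\le9/4$, so $h^2S(1+a)\le3G/2$. The last two terms of (8) are at most $CS^{-1/2}G$. The right side is therefore at most $-G/4$, while $V\asymp1$.

In both cases,

$$\mathbb E_wV'\le\Big(1-\frac{h^2S}{C\rho}\Big)V+Ch^2.\tag{9}$$

*Step 2: a sixth moment.* We claim that $V'-\mathbb E_wV'=O(hq)$. For $t\ge1/4$, we have $(a',c')=-(a,c)+O(h)$, and the polynomial $V$ has gradient $O(q)$ at $-(a,c)$. For $|t|<1/4$, we have $q\asymp1$, and each term of $V'$ is a function of $w$ plus $O(h)$, by (3)–(5). This proves the claim.

Expand $s\mapsto s_+^3$ to second order about $\mathbb E_wV'$. Using (9), $h^2S/\rho\le h\sqrt S\le1$ and then Young's inequality, we get

$$\mathbb E_w(V')_+^3-V_+^3\le-\frac{h^2S}{C\rho}q^6+Ch^2q^4\le-\frac{h^2S}{2C\rho}q^6+C'h^2S^{-2}.$$

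Apply (7). Since $\{t\le-1/4\}$ is negligible, we conclude that

$$\bar{\mathbb E}\big[q^6(1+1/\rho)\big]\le CS^{-3}.\tag{10}$$

*Step 3: the mean of $t_-$.* Let $f(w)=|w|^{-1}\mathbf 1\{|w|<1/2\}$. Outside the negligible events, (6) shows that $t'_->0$ forces $|w|<1/2$. In that case $t'_-\le(h|z|-|w|)_+\le h^2|z|^2f(w)$.

Since $|a'|\le|a|+h|z|=O(q)$, we have $f(w')\le64a'^6/R=O(q^6/\rho)$. The proof of Proposition 4 also gives $\mathbb Ef(w^1)\le C/h$. Thus, by (10),

$$\bar{\mathbb E}f(w)\le\bar{\mathbb E}f(w')+C/(hN)\le CS^{-3}.$$

By (7), it follows that $\bar{\mathbb E}t_-\le Ch^2S^{-2}$.

Finally, on $\{t>-1/4\}$, equation (2) gives $\mathcal E\le q^3+CSq^6/\rho+Ch^{-2}t_-$. Each term has mean at most $CS^{-3/2}$. ∎

### 4.3 Four identities determine the average

**Proposition 6.** *Let $J=(1-a^2+hu_\mu)u_v^2$. For every $w\ne0$,*

$$\mathbb E_w[a'+a]=hg+O(hS\mathcal E),\tag{11}$$

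$$\mathbb E_w[a'^2-a^2]=2hau_\mu+h^2\big[g^2+u^T\Sigma u-S(a+a^2)\big]+O(h^2S\mathcal E),\tag{12}$$

$$\mathbb E_w[J'-J]=-2h(1+a)u_v\mu_v+h^2\big[v^T\Sigma v+\mu_v^2-Su_v^2\big]+O(h^2S\mathcal E),\tag{13}$$

$$\mathbb E_w[a'u'_v-au_v]=h\big[u_\mu u_v-g(1+2a)u_v-(a+a^2)\mu_v+hg\mu_v\big]+O(h\mathcal E).\tag{14}$$

*Proof.* We have $a'+a=A$, and (3) gives the exact identities

$$\begin{aligned}
a'^2-a^2-2ha\zeta&=A^2-aD=h^2|z|^2-D,\\
J'-J+2h(1+a)u_vz_v-2h(\zeta-u_\mu)u_v^2&=2RB_v^2-Du_v^2-h^2z_v^2+h(u'_\mu u_v'^2+u_\mu u_v^2),\\
a'u'_v-au_v&=Au'_v-aB_v=-Au_v-aB_v+AB_v.
\end{aligned}$$

For the middle line, use $(1-a'^2)u_v'^2=2Ru_v'^2-(Ru'_v)^2$ and $Ru_v'^2=RB_v^2-2hu_vz_v+(t-A)u_v^2$. By (3) and (4), we also have

$$D=2\gamma+2h\gamma\zeta/\rho+h^2(|z|^2-S)/\rho+O(h^2/\rho).\tag{15}$$

*Case $|a|>1/2$.* By (2) and (15), $D=O(\gamma)$. Hence $h|B|\le(D+h^2/R)/2=O(\gamma)$. Also $h^2S\le2\rho\gamma\le C|a|\gamma$. Thus $D$, $hA$, $haB$ and $h^2|z|^2$ are all $O(h^2\mathcal E)$.

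Since $RB_v^2\le D$ and $|u'_\mu u_v'^2+u_\mu u_v^2|\le C|B|$, the quantity $A$ and the right sides of the exact identities lie within the stated errors. So do the term $hg$ in (11) and the bracketed terms on the right of (12)–(14), because $q>1/2$.

*Case $|a|\le1/2$.* Here $\rho\asymp1$ and $\gamma\le Ch$, so

$$2\gamma=(h^2S-\gamma^2)/t=h^2S(1+a)+O(h^2Sq^2).$$

Also $1/R=1+a+O(q^2)$. Equations (3) and (15) now give

$$\begin{aligned}
D&=h^2S+O(h^2Sq),&\mathbb E_wD&=h^2S(1+a)+O(h^2Sq^2),\\
A&=h(g-\zeta)+O(hq),&\mathbb E_wA&=hg(1+a)-hu_\mu+O(hq^2),\\
B_v&=hz_v+O(hq),&\mathbb E_wB_v&=h(1+a)\mu_v+hgu_v+O(hq^2).
\end{aligned}$$

The quantities $u_\mu$, $u_v$ and $u^T\Sigma v$ are $O(q)$, by the choice of $P$. Therefore, up to errors $O(h^2q)$,

$$\mathbb E_wA^2=h^2(g^2+u^T\Sigma u),\qquad\mathbb E_w[RB_v^2]=h^2(v^T\Sigma v+\mu_v^2),\qquad\mathbb E_w[AB_v]=h^2g\mu_v.$$

Since $c'=-c+O(h)$, we also have $u'_\mu u_v'^2+u_\mu u_v^2=O(hq^2)$. Substitute these estimates into the exact identities, and use $q\le Sq^3$ and $h\le Cq^2$. ∎

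*Proof of Theorem 1.* Define

$$b=\bar{\mathbb E}[au]/h,\qquad\alpha=S\,\bar{\mathbb E}a^2,\qquad H=S\,\bar{\mathbb E}[uu^T].$$

These do not depend on $v$. By (10), $\|H\|_{\rm op}\le C$. Since $w'-w=hz-2u$, equation (7) gives $\bar{\mathbb E}u=h\mu/2+O(h^4)$. Consequently,

$$\mathbb E\bar\theta^N/\eta=\bar{\mathbb E}[(1+a)u]/h=\mu/2+b+O(h^3).\tag{16}$$

We now average the identities of Proposition 6, using (7) and Proposition 5. Equation (11) gives $\bar{\mathbb E}a=hg/2+O(hS^{-1/2})$, and hence $S\,\bar{\mathbb E}a=g^2+O(S^{-1/2})$. Equations (12), (13) and (14) then give, in turn,

$$\begin{aligned}
\alpha&=\operatorname{tr}(\Sigma H)/S+2\langle b,\mu\rangle+O(S^{-1/2}),\\
H&=\Sigma-b\mu^T-\mu b^T+O(S^{-1/2}),\\
4g^2b&=H\mu-\alpha\mu+O(S^{-1/2}).
\end{aligned}$$

Because $v$ was arbitrary, the second line holds in operator norm and the third in Euclidean norm.

By the second line, $b\mu^T+\mu b^T$ has bounded norm. It has rank at most two, so $\operatorname{tr}(\Sigma H)/S=\tau^2+O(S^{-1/2})$. Eliminating $H$ and $\alpha$ leaves

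$$\big((4g^2+|\mu|^2)I+3\mu\mu^T\big)b=(\Sigma-\tau^2I)\mu+O(S^{-1/2}).$$

The matrix on the left has an inverse of norm at most $K^2$. By (16), $|\mathbb E\bar\theta^N/\eta-m^*|\le CS^{-1/2}$ for every start with $|\theta^0|\le2\eta\epsilon$.

For $n\ge\epsilon^7$, split the run into at least $\epsilon^3/4$ blocks of length $N$ and one shorter remainder. The average of $\theta^k/\eta$ over any block has second moment at most $C\epsilon^2$. By the Markov property, its conditional mean given the past is within $CS^{-1/2}$ of $m^*$, unless the block starts at norm greater than $2\eta\epsilon$. That event is negligible.

The deviations of the block averages from their conditional means are martingale differences. Their average therefore has $L^2$ norm at most $C\epsilon\cdot\epsilon^{-3/2}\le CS^{-1/2}$. The remainder contributes at most $C\epsilon^{-2}$. This proves the bound for $\bar\theta^n$. The bound for $m$ follows from Proposition 1. ∎

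## 5 The reversal persists under the cross-entropy and hinge losses

Hayes (2020) examined these two losses experimentally. At small learning rates, their averaged iterates approach the same limit as for the linear loss.

Let the loss be $\varphi(-yf_\theta(x))$, where $\varphi$ is convex, nondecreasing, Lipschitz and differentiable at $0$, with $\varphi'(0)>0$. This includes $\log(1+e^s)$ and $(1+s)_+$. Elsewhere, let $\varphi'$ denote the right derivative.

**Proposition 7.** *Fix $\mu$, $\Sigma$, $\theta^0$ and $\epsilon>|\mu|$, and let $m$ be as in Proposition 1. For $\ell_2$ adversarial SGD with this loss,*

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \mathbb E\left|\frac{\bar\theta^n}{\eta\varphi'(0)}-m\right|=0.$$

*Proof.* Put $\nu=\eta\varphi'(0)$, $\vartheta=\theta/\nu$, $u=\vartheta/|\vartheta|$ and $\omega=\varphi'/\varphi'(0)$. The update is

$$\vartheta'=\vartheta+\omega\big(\nu|\vartheta|(\epsilon-\langle u,z\rangle)\big)(z-\epsilon u).$$

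At $\nu=0$, this is (1) with unit step. In this proof, constants may depend on $\mu,\Sigma,\epsilon,\varphi$, but not on $\nu$.

The function $\omega$ is bounded and nondecreasing with $\omega(0)=1$, so $s\,\omega(\lambda s)\ge s$ for all $\lambda\ge0$. Hence $\mathbb E_\vartheta\langle\vartheta,\vartheta'-\vartheta\rangle\le-(\epsilon-|\mu|)|\vartheta|$. The increments have bounded moments, so

$$\mathbb E_\vartheta|\vartheta'|^{2j}\le|\vartheta|^{2j}-|\vartheta|^{2j-1}/C+C,\qquad j=1,2.$$

Let $e_{T,\nu}(\vartheta)=\mathbb E_\vartheta|\bar\vartheta^T-m|$. Summing these inequalities gives $e_{T,\nu}(\vartheta)\le C(1+|\vartheta|^2)$, $\mathbb E|\vartheta^n|^2\le|\vartheta^0|^2+Cn$ and $\limsup_n\frac1n\sum_{k\le n}\mathbb E|\vartheta^k|^3\le C$. Up to boundary terms that vanish in mean, $\bar\vartheta^n$ is an average of windows of length $T$. So for every $\Lambda\ge1$,

$$\limsup_n\mathbb E|\bar\vartheta^n-m|\le\sup_{|\vartheta|\le\Lambda}e_{T,\nu}(\vartheta)+C/\Lambda.$$

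For fixed $T$ and $\Lambda$, we claim that $e_{T,\nu}\to e_{T,0}$ uniformly on this ball. Take $\nu_i\to0$ and starting points $\vartheta_i$ in the ball, and pass to a subsequence along which $(\vartheta_i,u_i)$ converges. Run the chains with parameters $\nu_i$ and $0$ from $\vartheta_i$ on the same samples. Since $\omega$ is continuous at $0$, induction shows that their $k$th iterates converge to the same almost surely nonzero point, for $1\le k\le T$. Dominated convergence proves the claim.

Now let $\nu\to0$, then $T\to\infty$ using Proposition 1, and finally $\Lambda\to\infty$. ∎

Accuracy is continuous at $m\neq0$. So in Example 1, for each $\epsilon\ge3d$, either loss gives a long-run expected accuracy below $10^{-6}$ once the learning rate is small enough.

## 6 Conclusion

A sufficiently strong adversary can teach a linear classifier the wrong labels, even on a Gaussian problem with negligible Bayes error. For averaged $\ell_2$ adversarial SGD in high dimension, this happens when $\tau^2>\sigma^2+2|\mu|^2$ and the budget exceeds $\epsilon_c$. The analysis of Hayes (2020) uses mean gradients, the $\ell_\infty$ norm and isotropic data, and each of these choices alone prevents the reversal in this range. This supports his caution about drawing conclusions from simple models: here the conclusion changes without leaving linear classifiers or Gaussian data.

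Theorem 1 concerns large $S$ and budgets of order $S$ or more, which far exceed the typical input norm $\sqrt S$. It makes no claim about smaller budgets or low dimensions. We have not optimized the number of steps $\epsilon^7$.
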